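# Auditing Swap Agnostic Learning, or Separating Swap from Standard Multicalibration via Radon Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalan, Kim and Reingold showed that swap agnostic learning, swap omniprediction and swap multicalibration are equivalent, and that algorithms for ordinary multicalibration achieve all three. We ask whether the swap guarantees can be *checked* as cheaply as the ordinary one. An auditor sees examples scored by a predictor with $m$ values. It must accept if the predictions are the true probabilities, and reject if the guarantee fails by $\varepsilon$.

At constant $\varepsilon$, auditing ordinary multicalibration takes $\Theta(m^{2/3})$ examples for every VC class. We prove that auditing swap multicalibration against halfspaces in $\mathbb R^d$ takes
$$\Theta\big(d\cdot m^{1-1/(2d+3)}\big)$$
examples. The same holds for swap agnostic least-squares regression, and for large $m$ we also determine the dependence on $\varepsilon$. The optimal auditor compares the labels of $d+2$ points with their Radon partition.

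These exponents belong to a discrete hierarchy. We associate an integer $k$, possibly infinite, with every hypothesis class. On a countable domain, and for equally likely prediction values, a class with finite $k$ has auditing cost $\Theta(m^{1-1/k})$. Every $k\ge2$ occurs, and $k$ is finite for every VC class. Ordinary multicalibration always behaves as $k=2$.

## 1 Introduction

An agnostic learning guarantee is easy to verify. One draws a holdout sample and compares the loss of the predictor with that of the best hypothesis in the class $\mathcal C$. The sample size depends on $\mathcal C$ and on the accuracy, but not on the predictor.

Swap agnostic learning [GKR23] promises more. The predictor must compete with an adversary who picks a new hypothesis on each of its level sets. For the squared loss, [GKR23] proved that this promise is equivalent to swap omniprediction for convex losses, and to a swap form of multicalibration [HKRR18]. They also argued that swapping adds little to multicalibration. The usual algorithms already achieve the swap form, and any multicalibrated predictor acquires it after its values are coarsened.

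Both arguments concern the party who builds the predictor. Someone who evaluates a predictor has to take its level sets as they are. If there are $m$ of them, the obvious method is to run a learner for $\mathcal C$ on each one, at a cost linear in $m$. Ordinary multicalibration can be checked with far less data, even though most level sets then receive no example at all. *Does the closeness of swap and standard multicalibration extend to verification? If not, what determines the cost of checking a swap guarantee?*

**An integer behind the exponent.** We show that the two notions separate by a polynomial factor in $m$. What matters is the least number $k$ of examples from one level set that carry *any* guaranteed evidence of a violation. The evidence may be very weak, because the auditor can add it up over level sets.

Two examples suffice for ordinary multicalibration. There one hypothesis is responsible for the violations on all level sets, so a short list of candidates can be prepared in advance. Under swapping, each level set must supply its own candidates. For halfspaces in $\mathbb R^d$, it takes $d$ examples to propose a hyperplane and two more to test it. We construct violations of constant size that are invisible to any $d+1$ examples, so no other method does better.

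## 2 Our Contributions: Defining and Characterizing the Cost of an Audit

We first define audits and the parameter that governs them. We then give an overview of the results.

**Preliminaries.** A class $\mathcal C$ consists of functions $c:\mathcal X\to[-1,1]$ and contains the constant $1$. A *VC class* is a $\{\pm1\}$-valued class of finite VC dimension. We write $\mathcal H_d$ for the halfspaces $\operatorname{sgn}f$, where $f$ is affine on $\mathbb R^d$ and $\operatorname{sgn}0=1$. Total variation distance is denoted by $\mathrm{TV}$.

An *instance* is a joint distribution of features $x\in\mathcal X$, a prediction $v\in[0,1]$ and a label $y\in\{0,1\}$, in which $v$ takes at most $m$ values. We call these values *levels*. The predictor may use information beyond the features $x$ available to $\mathcal C$. An instance is *truthful* if $\mathbf E[y\mid x,v]=v$. It is *balanced* if it has $m$ levels of probability $1/m$ each.

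Following [GKR23], the standard and swap multicalibration errors are
$$\mathsf{MCE}=\sup_{c\in\mathcal C}\ \mathbf E_v\big|\mathbf E[c(x)(y-v)\mid v]\big|,\qquad 
\mathsf{sMCE}=\mathbf E_v\ \sup_{c\in\mathcal C}\big|\mathbf E[c(x)(y-v)\mid v]\big|.$$
On $\mathbb R^d$, the swap agnostic regret of least-squares regression is
$$\mathsf{sReg}=\mathbf E[(y-v)^2]-\mathbf E_v\inf_{f\text{ affine}}\mathbf E[(y-f(x))^2\mid v].$$

### 2.1 Definitions of Audits and the Audit Order

#### Auditors

**Definition 2.1 (Auditor).** An auditor knows $\mathcal C,m,\varepsilon$ and receives independent examples $(x,v,y)$. With probability at least $2/3$, it must accept if the instance is truthful and reject if $\mathsf{sMCE}\ge\varepsilon$. Let $N_{\mathcal C}(m,\varepsilon)$ be the least number of examples for which an auditor exists. Let $N^{\rm bal}_{\mathcal C}(m,\varepsilon)$ be the same quantity for balanced instances. Auditors for other error measures are defined in the same way.

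Our lower bounds apply a fortiori to auditors that must accept more predictors, and to estimators of the error. For halfspaces, the Cramér–Wold theorem shows that the truthful instances are exactly those of error zero.

#### The Audit Order

We describe a single level by a *source*, which is a distribution $P$ of pairs $(x,z)\in\mathcal X\times\{\pm1\}$. Its *violation* is
$$a(P)=\sup_{c\in\mathcal C}\big|\mathbf E_P[c(x)z]\big|.$$
Let $\bar P$ be obtained from $P$ by replacing $z$ with an independent uniform sign. We call $P$ *null* if $P=\bar P$.

One can pass between instances and sources in both directions.

* Given $(x,v,y)$, draw a sign $z$ with mean $y-v$. Let $P_v$ be the law of $(x,z)$ given $v$. Then $\mathsf{sMCE}=\mathbf E_v\,a(P_v)$, and in a truthful instance every $P_v$ is null.
* To *install* a source $P$ at a level $v\in[1/4,3/4]$, draw $(x,z)\sim P$. With probability $1/2$ set $y=(1+z)/2$, and otherwise draw $y\sim\mathrm{Ber}(2v-1/2)$. Then $\mathbf E[y\mid x,z]=v+z/4$. So the level has error $a(P)/4$, and it is truthful if $P$ is null.

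A *prior* is a distribution over sources. Given a prior, write
$$A_j=\mathbf E[P^{\otimes j}],\qquad B_j=\mathbf E[\bar P^{\otimes j}]$$
for the laws of $j$ examples from one random source, with the true signs and with fresh signs.

**Definition 2.2 (Audit order).** The class $\mathcal C$ *$\gamma$-hides from $j$ examples* if, for every $\delta>0$, some prior satisfies
$$\mathbf E\,a(P)\ge\gamma\qquad\text{and}\qquad \mathrm{TV}(A_j,B_j)\le\delta.$$
It *hides* from $j$ examples if this holds for some $\gamma>0$. The *order* $k(\mathcal C)$ is the least $k$ such that $\mathcal C$ does not hide from $k$ examples, or $\infty$ if there is no such $k$.

Every class $1$-hides from one example: fix $x$, and let the prior choose uniformly between $z\equiv1$ and $z\equiv-1$. Hence $k(\mathcal C)\ge2$.

#### Kernels

**Definition 2.3 (Kernel).** A *kernel of order $k$* is a function $T:(\mathcal X\times\{\pm1\})^k\to[-1,1]$ whose mean $\tau(P)=\mathbf E_{P^{\otimes k}}T$ vanishes on null sources. It is *positive* for $\mathcal C$ if $\tau\ge0$ on all sources and $\inf\{\tau(P):a(P)\ge\alpha\}>0$ for every $\alpha>0$.

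### 2.2 Characterizing the Cost of Swapping

**Halfspaces and linear regression.** Our main result is tight in all three parameters when $m$ is large.

**Theorem 1 (Informal statement of Theorem 4.1).** *For $m\ge(1600/\varepsilon)^{2d+4}$, auditing swap multicalibration for $\mathcal H_d$ takes*
$$\Theta\Big(d\cdot m^{1-\frac1{2d+3}}\cdot\varepsilon^{-1-\frac1{2d+3}}\Big)$$
*examples, and so does auditing $\mathsf{sReg}$. The lower bound holds even for a known predictor that is a step function of one coordinate.*

**The order determines the exponent.** For balanced instances, we obtain the cost for every class.

**Theorem 2 (Informal statement of Theorems 5.1 and 5.2).** *Let $\mathcal X$ be countable. If $k=k(\mathcal C)$ is finite, then $N^{\rm bal}_{\mathcal C}(m,\varepsilon)=\Theta(m^{1-1/k})$ for every small constant $\varepsilon$. Otherwise no exponent below $1$ works for all $\varepsilon$. A class of VC dimension $d$ has order at most $2^{O(d)}$.*

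**Separating the notions.** The hierarchy collapses when swapping is removed.

**Theorem 3 (Informal statement of Theorem 6.1).** *For every VC class, auditing standard multicalibration takes $\Theta(m^{2/3})$ examples, and $\Theta(m^{1/2})$ on balanced instances.*

The table gives the exact exponent of $m$ at small constant $\varepsilon$. In the last row, $D=\binom{d+q}{q}$.

| Guarantee | Class | Order | Balanced | General |
|---|---|---|---|---|
| Standard | any VC class | – | $1/2$ | $2/3$ |
| Swap | norm-bounded linear functions | $2$ | $1/2$ | $2/3$ |
| Swap | degree-$q$ thresholds on $\mathbb R$ | $3$ | $2/3$ | $4/5$ |
| Swap | halfspaces in $\mathbb R^d$ | $d+2$ | $1-\frac1{d+2}$ | $1-\frac1{2d+3}$ |
| Swap | degree-$q$ thresholds on $\mathbb R^d$, $d\ge2$ | $D+1$ | $1-\frac1{D+1}$ | $1-\frac1{2D+1}$ |

By [GKR23, Theorem 4.3], $\mathsf{sMCE}$ is polynomially related to the squared-loss swap regret, and to the convex swap omniprediction error, against linear combinations of $\mathcal C$ of total weight at most $2$. The swap rows therefore apply to auditing those two guarantees as well.

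### 2.3 Discussion and Related Work

**Swap versus standard multicalibration.** Dwork, Lee, Lin and Tankala [DLLT23] gave a predictor for which the two errors are far apart. Okoroafor [Oko26] showed that their ratio can be the number of levels, and that coarsening turns standard error $\varepsilon$ into swap error $O(\sqrt\varepsilon)$. The sample complexity of *learning* is studied there and in [LSS25, CLNR26].

A gap between the errors does not imply a gap in auditing cost. For a class of order $2$ the exponents agree. Our results are also consistent with coarsening, which certifies a different predictor from the one being audited.

**Distribution testing.** Testing calibration is a two-sample problem [LHHD23]. The exponents $1/2$ and $2/3$ are those of uniformity and closeness testing [Pan08, BFR+13, CDVV14]. We use the idea from that literature of masking light elements with heavy ones, and a Poissonized analysis in the style of [DK16]. With one level, auditing is refutation in the sense of [KL18].

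The closest earlier results concern closeness testing over unions of $m$ simple sets. Diakonikolas, Kane and Nikishkin [DKN15] found the exponent $4/5$ for intervals, and the case $d=1$ of Theorem 1 should be regarded as a variant of their theorem. Hiding distances with a random logarithmic scale appears in [DKN17]. Diakonikolas, Kane and Liu [DKL24] found the exponent $6/7$ for axis-parallel boxes in every fixed dimension $d\ge2$, using boxes spanned by sample points as tests.

In our language, those works concern orders $3$ and $4$. We add tight bounds at every order, the characterization for arbitrary classes, and a sublinear auditor for every VC class.

**Tests from hyperplanes.** Hyperplanes through data points are a classical source of affine-invariant statistics [Ran89]. For $d=1$, our kernel is a statistic of Cramér–von Mises type. The counting step in Lemma 4.3 is a distributional relative of a lemma of Chazelle and Welzl on hyperplane arrangements [CW89]. We prove it by the standard leave-one-out argument.

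**Open questions.** We do not know whether the order determines the cost on unbalanced instances for every class. We also do not know whether the order is $O(d)$ for every class of VC dimension $d$. By Theorem 5.2, a counterexample would refute the conjecture that such classes have sample compression schemes of size $O(d)$.

### Organization of Manuscript

Section 3 converts hiding priors into lower bounds and kernels into auditors. Section 4 constructs both for halfspaces. Section 5 proves the general characterization. Section 6 treats standard multicalibration and the remaining rows of the table.

## 3 Properties of the Audit Order

Throughout this section $k\ge2$, and
$$M_k(m,\varepsilon)=\big(m^{2k-2}\,\varepsilon^{-2k}\big)^{1/(2k-1)}.$$

**Lemma 3.1.** *Suppose that $\mathcal C$ $\gamma$-hides from $k-1$ examples. There are $\kappa,m_0>0$, depending only on $\gamma$, such that for $m\ge m_0$ and $\varepsilon\le\gamma/24$,*
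$$N^{\rm bal}_{\mathcal C}(m,\varepsilon)\ge\kappa\,k\,m^{1-1/k},\qquad N_{\mathcal C}(m,\varepsilon)\ge\kappa\,k\min\{m,M_k(m,\varepsilon)\}.$$
*For a given $m$, one prior with $\delta=1/(100m)$ suffices.*

*Proof.* Fix such a prior. Taking marginals gives $\mathrm{TV}(A_j,B_j)\le\delta$ for all $j<k$. Fix $m$ distinct levels in $[1/4,3/4]$, and draw $P_1,\dots,P_m$ independently from the prior. We let the auditor see the signs $z$, from which it can generate the labels $y$.

*Balanced instances.* In the good world, install $\bar P_i$ at level $i$. In the bad world, install $P_i$. The good instance is truthful. For large $m_0$, Chebyshev's inequality shows that the bad instance has $\mathsf{sMCE}\ge\gamma/8$ with probability at least $0.99$.

With $n\le k\,m^{1-1/k}/(10e)$ examples, the probability that some level receives at least $k$ of them is at most
$$m\binom nk m^{-k}\le m\Big(\frac{en}{km}\Big)^k\le10^{-k}\le0.01.$$
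Given any other assignment of examples to levels, the two worlds are within total variation $m\delta=0.01$. Their acceptance probabilities thus differ by at most $0.02$. An auditor would make them differ by at least $1/3-0.01$.

*General instances.* Set
$$\eta=24\varepsilon/\gamma\le1,\qquad\theta=10^{-3}\min\{1,M_k(m,\eta)/m\},\qquad b=\eta\theta k.$$
Independently make each level *heavy* with probability $\theta$, and *light* otherwise. Heavy levels have weight $k$ and light levels have weight $b$. The probabilities of the levels are proportional to their weights. The good world installs $\bar P_i$ everywhere. The bad world installs $\bar P_i$ on heavy levels and $P_i$ on light ones.

Note that $\theta m\ge10^{-3}m^{2/3}$. For large $m_0$, with probability at least $0.99$, the number of heavy levels lies in $[\theta m/2,2\theta m]$ and $\sum_{i\text{ light}}a(P_i)\ge\gamma m/2$. On this event the total weight $\Lambda$ lies in $[\theta mk/2,\,3\theta mk]$, and the bad instance has
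$$\mathsf{sMCE}\ge\frac{b\gamma m/8}{3\theta mk}=\varepsilon.$$

Consider the experiment in which each level produces a Poisson number of examples, with mean equal to its weight. After shuffling, these form $\mathrm{Poi}(\Lambda)$ independent examples from the instance. On the event above, there are at least $\theta mk/4$ of them with probability at least $0.99$. An auditor using at most $\theta mk/4$ examples would therefore distinguish the two experiments with advantage at least $1/3-0.04$. We show that this is impossible.

In each experiment the levels are independent and identically distributed. Let $h_j$ and $l_j$ be the probabilities of $j$ under $\mathrm{Poi}(k)$ and $\mathrm{Poi}(b)$. Restricted to outcomes with $j$ examples, the law of one level is
$$\big(\theta h_j+(1-\theta)l_j\big)B_j\quad\text{(good)},\qquad \theta h_jB_j+(1-\theta)l_jA_j\quad\text{(bad)}.$$
Replace $A_j$ by $B_j$ for all $j<k$. This moves the whole bad experiment by at most $m\delta=0.01$.

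Since $P\le2\bar P$, we have $A_j\le2^jB_j$ and hence $\chi^2(A_j\|B_j)\le2^j$. The $\chi^2$-divergence of one modified bad level from a good level is therefore at most
$$\sum_{j\ge k}\frac{2^jl_j^2}{\theta h_j}
=\frac{e^{k-2b}}{\theta}\sum_{j\ge k}\frac{(2b^2/k)^j}{j!}
\le\frac{e^k(2b^2/k)^k}{\theta\,k!}
\le(2e^2)^k\eta^{2k}\theta^{2k-1}.$$
Here we used $\sum_{j\ge k}u^j/j!\le e^uu^k/k!$, together with $b\le k$ and $k!\ge(k/e)^k$.

By the choice of $\theta$, these divergences sum over the $m$ levels to at most $15^k\,10^{-3(2k-1)}<10^{-6}$. The quantity $1+\chi^2$ is multiplicative over products, and $\mathrm{TV}\le\sqrt{\chi^2}$. So the original experiments are within total variation $0.02$.

Hence $N_{\mathcal C}(m,\varepsilon)>\theta mk/4$. It remains to observe that $M_k(m,\eta)\ge(\gamma/24)^{4/3}M_k(m,\varepsilon)$. ∎

### 3.1 Auditors from Kernels

**Lemma 3.2.** *Let $T$ be a kernel of order $k$ with $\tau\ge0$. Let $0<\rho\le1$ and $m\ge(64/\rho)^{2k}$. Then $k\lceil64M_k(m,\rho)\rceil$ examples suffice to distinguish, with probability $3/4$, instances in which every $\tau(P_v)$ is zero from instances with $\mathbf E_v[\tau(P_v)^{1/k}]\ge\rho$.*

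*Proof.* Put $t=\lceil64M_k(m,\rho)\rceil$ and $n=kt$. The assumption on $m$ gives $t\le m$. Suppose that level $v$ receives $n_v$ examples. Group them in order of arrival into $\lfloor n_v/k\rfloor$ disjoint $k$-tuples. Let $Z$ be the sum of $T$ over all tuples from all levels, and reject if $Z\ge2\sqrt n$.

Given the levels of the examples, $Z$ has variance at most $n/k$ and mean $\sum_v\lfloor n_v/k\rfloor\tau(P_v)$. Changing the level of one example changes this mean by at most $1$. By the Efron–Stein inequality, $\operatorname{Var}Z\le n/k+n/2\le n$. In the first case of the lemma, $\mathbf EZ=0$. By Chebyshev's inequality, it suffices to show that $\mathbf EZ\ge4\sqrt n$ in the second.

Let $w_v$ be the probability of level $v$, and let $s_v=tw_v$. Split the sample into $k$ blocks of size $t$. Then $\lfloor n_v/k\rfloor$ is at least the minimum of $k$ independent $\mathrm{Bin}(t,w_v)$ counts. If $s_v\le1$, each count is positive with probability at least $s_v/2$. If $s_v>1$, each count is at least $\lfloor s_v\rfloor\ge s_v/2$ with probability at least $1/2$. Writing $\beta_v=\tau(P_v)^{1/k}$, we obtain
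$$\mathbf EZ\ge2^{-k-1}\sum_v\beta_v^k\min\{s_v,s_v^k\}.$$

We have $\sum_vs_v\beta_v\ge\rho t$. If the levels with $s_v\le1$ contribute at least $\rho t/2$, then by convexity the displayed sum is at least $m(\rho t/2m)^k$. Otherwise the levels with $s_v>1$ contribute that much. Jensen's inequality then bounds the sum below by $t(\rho/2)^k$, which is at least $m(\rho t/2m)^k$ because $t\le m$. In both cases,
$$\mathbf EZ\ge2^{-2k-1}m^{1-k}\rho^kt^k\ge2^{-2k-1}64^{k-1/2}\sqrt t=2^{4k-4}\sqrt t\ge4\sqrt{kt}.\qquad∎$$

On balanced instances, no level can drown out the others. We need fewer examples, and $\tau$ may take negative values.

**Lemma 3.3.** *Fix a kernel of order $k$ and $\delta>0$. For large $m$, $O_{k,\delta}(m^{1-1/k})$ examples suffice to distinguish, with probability $3/4$, balanced instances with $\mathbf E_v\tau(P_v)=0$ from those with $\mathbf E_v\tau(P_v)\ge\delta$.*

*Proof.* Draw $kt$ examples, where $t=\lceil Km^{1-1/k}\rceil\le m$. Let $J$ be the number of levels that receive at least $k$ examples. The block argument above gives $\mathbf EJ\ge m(t/2m)^k\ge(K/2)^k$. Multinomial counts are negatively associated, so $\operatorname{Var}J\le\mathbf EJ$. For a large enough constant $K$, we thus have $J\ge64/\delta^2$ with probability at least $7/8$.

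Average $T$ over the first $k$ examples of each of these levels. Given $J$, the levels form a uniformly random $J$-subset. The average therefore has mean $\mathbf E_v\tau(P_v)$ and variance at most $2/J$. When $J\ge64/\delta^2$, comparing it with $\delta/2$ errs with probability at most $1/8$. ∎

**Corollary 3.4.** *If $\mathcal C$ has a positive kernel of order $k$, then $k(\mathcal C)\le k$, and for every fixed $\varepsilon$,*
$$N^{\rm bal}_{\mathcal C}(m,\varepsilon)=O(m^{1-1/k}),\qquad N_{\mathcal C}(m,\varepsilon)=O(m^{1-1/(2k-1)}).$$
*If $\mathcal C$ also hides from $k-1$ examples, then $k(\mathcal C)=k$ and both bounds are tight for small $\varepsilon$.*

*Proof.* If $\mathbf E\,a(P)\ge\varepsilon$, then $a(P)\ge\varepsilon/2$ with probability at least $\varepsilon/2$. So $\mathbf E\,\tau(P)$ and $\mathbf E\,\tau(P)^{1/k}$ are bounded below by positive constants. Since $\mathbf E\,\tau(P)\le2\,\mathrm{TV}(A_k,B_k)$, the class does not hide from $k$ examples. The other claims follow from Lemmas 3.1–3.3. ∎

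## 4 Halfspaces Have Order $d+2$

### 4.1 Statement of the Bounds

**Theorem 4.1.** *There are absolute constants $\varepsilon_0,m_0>0$ such that the following hold for all $d\ge1$, $m\ge m_0$ and $0<\varepsilon\le\varepsilon_0$.*

1. *If $m\ge(1600/\varepsilon)^{2d+4}$, then $N_{\mathcal H_d}(m,\varepsilon)=\Theta\big(d\,M_{d+2}(m,\varepsilon)\big)$, with absolute implied constants.*
2. *In all cases, $N_{\mathcal H_d}(m,\varepsilon)=\Theta\big(d\,m^{1-1/(2d+3)}\big)$, with implied constants depending only on $\varepsilon$.*

*Both statements also hold for auditing $\mathsf{sReg}$. The lower bounds hold when $v$ is a step function of the first coordinate of $x$ that is known to the auditor.*

#### 4.1.1 Preliminary Results

We start with the hiding prior. It places the two signs on opposite sides of a random hyperplane, at a random scale. The offsets of $d$ points can be absorbed by moving the hyperplane. The offset of one more point can be absorbed by changing the scale.

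**Lemma 4.2.** *The class $\mathcal H_d$ $1$-hides from $d+1$ examples.*

*Proof.* Let $R$ and $L$ be large. The prior draws a univariate polynomial $g$ of degree less than $d$, with independent coefficients uniform in $[-R,R]$. Independently, it draws $\lambda=\pm e^{-\omega}$, with a uniform sign and $\omega$ uniform in $[0,L]$.

The source $P_{g,\lambda}$ draws $u\in[0,1]$, $\xi\in[1,2]$ and $z\in\{\pm1\}$ uniformly and independently. It outputs $(x,z)$, where
$$x=\big(u,u^2,\dots,u^{d-1},\ g(u)+\lambda\xi z\big).$$
Since $g(u)$ is an affine function of the first $d-1$ coordinates, there is an affine function $f$ such that
$$f(x)=\xi z\quad\text{on the support of }P_{g,\lambda}.\tag{1}$$
Thus $a(P_{g,\lambda})=1$.

Draw $d+1$ examples and condition on all the triples $(u_i,\xi_i,z_i)$. Almost surely the $u_i$ are distinct. Let $h$ be the polynomial of degree less than $d$ with $h(u_i)=\xi_iz_i$ for $i\le d$, and put
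$$\Delta=\xi_{d+1}z_{d+1}-h(u_{d+1}).$$
Almost surely $\Delta\ne0$, because $\xi_{d+1}$ has a density. The last coordinates of the examples form the vector $\Psi(g+\lambda h,\Delta\lambda)$, where
$$\Psi(g,\lambda)=\big(g(u_1),\dots,g(u_d),\ g(u_{d+1})+\lambda\big).$$

Since $|\lambda|\le1$, translating $g$ by $\lambda h$ changes its law by at most $\|h\|_1/(2R)$, where $\|h\|_1$ is the $\ell_1$ norm of the coefficients. Multiplying $\lambda$ by $\Delta$ preserves its uniform sign and translates $\omega$ by $-\ln|\Delta|$. Therefore
$$\mathrm{TV}\big((g+\lambda h,\Delta\lambda),(g,\lambda)\big)\le\min\Big\{1,\ \frac{\|h\|_1}{2R}+\frac{\big|\ln|\Delta|\big|}{L}\Big\}.$$
Let $\delta$ be the expectation of the right side over the triples. By dominated convergence, $\delta\to0$ as $R,L\to\infty$.

It follows that $A_{d+1}$ is within $\delta$ of the law $B'$ obtained by using $\Psi(g,\lambda)$ for the last coordinates. Under $B'$, the signs are uniform and independent of the points. Resampling the signs fixes $B'$ and maps $A_{d+1}$ to $B_{d+1}$. Hence $\mathrm{TV}(A_{d+1},B_{d+1})\le2\delta$. ∎

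Next we show that one more example is enough. For $S=(x_1,\dots,x_d)$, let $f_S(x)$ be the determinant with rows $(1,x_1),\dots,(1,x_d),(1,x)$. For points in general position, $f_S$ is an affine function whose zero set is the hyperplane through $S$. Define
$$T_0=z_{d+1}z_{d+2}\ \operatorname{sgn}f_S(x_{d+1})\ \operatorname{sgn}f_S(x_{d+2}).$$

This kernel has a symmetric description. Put $k=d+2$. Any $k$ points in general position have a unique affine dependence up to scaling. Its signs $r_1,\dots,r_k$ give the Radon partition, which is the only bipartition that no halfspace realizes. Applying $f_S$ to the dependence gives $T_0=-z_{d+1}z_{d+2}r_{d+1}r_{d+2}$. The average of $T_0$ over all orderings is therefore
$$\frac{k-(\sum_ir_iz_i)^2}{k(k-1)}.$$
So the next lemma says that a violation always makes the signs *less* correlated with the Radon partition than fair coins would be.

**Lemma 4.3.** *There is a kernel of order $d+2$ such that, with violations measured against $\mathcal H_d$, every source on $\mathbb R^d$ satisfies $\tau(P)\ge(a(P)/25)^{d+2}$.*

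*Proof.* Suppose first that $x$ has a density, so that sample points are almost surely in general position. The mean of $T_0$ is
$$\tau_0(P)=\mathbf E_S\Big[\big(\mathbf E[z\operatorname{sgn}f_S(x)]\big)^2\Big].\tag{2}$$
Let $c=\operatorname{sgn}f$, with $f\not\equiv0$, satisfy $|\mathbf E[zc(x)]|=\alpha>0$. We show that a random $S$ approximates $\pm c$ with sufficient probability.

Given a set of at least $d$ points in general position, start from $f$ and repeat the following step $d$ times. The current function $f$ vanishes on the points selected so far, of which there are at most $d-1$. Choose a linearly independent affine function $f'$ that also vanishes on them, by a fixed rule depending only on $f$ and those points. Every unselected point is a zero of $f\cos\phi+f'\sin\phi$ for some $\phi\in[0,\pi)$. Select the point with the least such $\phi$, breaking ties lexicographically, and replace $f$ by the corresponding function.

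The procedure has two properties.

* It preserves the inequality $c(x)f(x)\ge0$ on the set. The final $f$ is a nonzero multiple of $f_S$, where $S$ lists the selected points. So its sign agrees with $c$ on every unselected point.
* Deleting a point that is never selected does not change the output.

Run the procedure on $n+1$ independent points, where $n=\lceil8d/\alpha\rceil\le9d/\alpha$. By symmetry, the last point is selected with probability $d/(n+1)$. If it is not selected, the output on the first $n$ points agrees with $c$ on it. So the output on $n$ points has expected disagreement with $c$ at most $\alpha/8$. With probability at least $1/2$, its disagreement is at most $\alpha/4$, and then
$$\big|\mathbf E[z\operatorname{sgn}f_S(x)]\big|\ge\alpha/2.\tag{3}$$

By a union bound over the $d$-subsets of the $n$ points, a random $S$ satisfies (3) with probability at least
$$\tfrac12\tbinom nd^{-1}\ge\tfrac12\big(\alpha/(9e)\big)^d.$$
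By (2), $\tau_0(P)\ge(\alpha^2/8)(\alpha/25)^d\ge(\alpha/25)^{d+2}$. Taking the supremum over $c$ proves the bound for sources with a density.

For arbitrary sources, we perturb the points infinitesimally. Let $G_1,\dots,G_{d+2}$ be independent standard Gaussian vectors, and define
$$T=\mathbf E_G\ \lim_{\sigma\downarrow0}T_0\big((x_i+\sigma G_i,z_i)_{i\le d+2}\big).$$
The limit exists because the determinants are polynomials in $\sigma$. The mean of $T$ vanishes on null sources. If $P_\sigma$ is the law of $(x+\sigma G,z)$, then $\tau(P)=\lim_{\sigma\downarrow0}\tau_0(P_\sigma)$ by dominated convergence.

It remains to check that $\liminf_{\sigma\downarrow0}a(P_\sigma)\ge a(P)$. Each halfspace $\operatorname{sgn}f$ is the pointwise limit of $\operatorname{sgn}(f+b)$ as $b\downarrow0$. For all but countably many $b$, the set $\{f=-b\}$ has probability zero. For such $b$, the correlation of $\operatorname{sgn}(f+b)$ under $P_\sigma$ converges to its correlation under $P$. ∎

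The last preliminary result connects halfspaces to least squares. It needs no bound on the regression coefficients.

**Lemma 4.4.** *Every instance on $\mathbb R^d$ has $\mathsf{sReg}\le\mathsf{sMCE}$, where $\mathsf{sMCE}$ is taken with respect to $\mathcal H_d$.*

*Proof.* Condition on a level $v$ with error $\alpha$, and put $r=y-v$. For affine $f$, write
$$f=\int_0^\infty\big(\mathbf 1[f\ge t]-\mathbf 1[f\le-t]\big)\,dt.$$
Each integrand is half the difference of two halfspaces, so its correlation with $r$ is at most $\alpha$. We use this for $t\le1/2$, and $|r|\le1$ for $t>1/2$, to get
$$\mathbf E[rf]\le\alpha/2+\mathbf E(|f|-1/2)_+\le\alpha/2+\mathbf E[f^2]/2.$$
Thus predicting $v+f(x)$ in place of $v$ lowers the squared loss by $2\mathbf E[rf]-\mathbf E[f^2]\le\alpha$. Now average over $v$. ∎

#### 4.1.2 Proof of the Bounds

*Proof of Theorem 4.1.* Let $k=d+2$.

*Lower bounds.* Lemmas 3.1 and 4.2 give
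$$N_{\mathcal H_d}(m,\varepsilon)=\Omega\big(d\min\{m,M_k(m,\varepsilon)\}\big)$$
with an absolute constant. In the range of part 1, the minimum is $M_k(m,\varepsilon)$. In all cases it is at least $m^{1-1/(2k-1)}$.

Once $R$ is fixed, all sources of Lemma 4.2 are supported in one bounded set. Translate level $i$ by $iW$ in the first coordinate, for a large fixed $W$. This changes neither the violations nor the distances between the two worlds. It makes $v$ a fixed step function of that coordinate.

*Upper bounds.* If $\mathsf{sMCE}\ge\varepsilon$, then Lemma 4.3 gives $\mathbf E_v[\tau(P_v)^{1/k}]\ge\varepsilon/25$. Lemma 3.2 with $\rho=\varepsilon/25$ completes part 1, and also part 2 in the same range of $m$.

For smaller $m$, the factor $m^{1/(2k-1)}$ is at most $(1600/\varepsilon)^2$. So it suffices to audit with $O(dm/\varepsilon^2)$ examples. On the levels of the instance, the functions $(x,v)\mapsto\pm c_v(x)$, with one halfspace and sign per level, have VC dimension $O(dm)$. By uniform convergence, that many examples estimate $\mathsf{sMCE}$ to within $\varepsilon/3$.

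*Least squares.* By Lemma 4.4, the same auditors reject when $\mathsf{sReg}\ge\varepsilon$. In the lower-bound instances, each level is either truthful or has some $P_{g,\lambda}$ installed. A level of the second kind has multicalibration error $1/4$. With $f$ as in (1), predicting $v+f/6$ on it lowers the squared loss by
$$\frac{\mathbf E\xi}{12}-\frac{\mathbf E\xi^2}{36}=\frac18-\frac7{108}>\frac1{20}.$$
These instances therefore have $\mathsf{sReg}\ge\mathsf{sMCE}/5$. Apply the lower bound with $5\varepsilon$ in place of $\varepsilon$. ∎

### 4.2 A Lower Bound with Bounded Precision

The random scale in Lemma 4.2 requires features of high precision. Removing it costs only one dimension, so the separation from $m^{2/3}$ persists in the plane.

**Corollary 4.5.** *For $\varepsilon\le\varepsilon_0$ and $m\ge m_0$, auditing swap multicalibration for $\mathcal H_d$ requires $\Omega(d\,m^{1-1/(2d+1)})$ examples, even if all features are integers with $O(d\log(dm))$ bits.*

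*Proof.* Let $U=400d^2m$ and $R=400dm(U+1)^{d-1}$. Draw $g$ as before. The source draws $u\in\{1,\dots,U\}$ and $z\in\{\pm1\}$ uniformly, and outputs
$$x=\big(u,\dots,u^{d-1},\ \lfloor g(u)\rfloor+2z\big).$$
The last coordinate minus $g(u)$ has sign $z$, so the violation is $1$.

Among $d$ examples, the $u_i$ are distinct except with probability $d^2/U$. In that case the last coordinates are $\lfloor(g+h)(u_i)\rfloor$, where $h$ interpolates the values $2z_i$. Lagrange's formula gives $\|h\|_1\le2d(U+1)^{d-1}$. Arguing as in Lemma 4.2,
$$\mathrm{TV}(A_d,B_d)\le2\Big(\frac{d^2}U+\frac{d(U+1)^{d-1}}R\Big)=\frac1{100m}.$$
Apply Lemma 3.1 with $k=d+1$. ∎

## 5 Characterizing Balanced Audits via the Order

In this section $\mathcal X$ is countable, which avoids questions of measurability. We show that hiding is the only obstruction to a balanced audit.

**Theorem 5.1.** *If $k=k(\mathcal C)$ is finite, then for every sufficiently small fixed $\varepsilon$,*
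$$N^{\rm bal}_{\mathcal C}(m,\varepsilon)=\Theta(m^{1-1/k})\qquad\text{as }m\to\infty.$$
*If $k(\mathcal C)=\infty$, then for every $j\ge2$ there is an $\varepsilon>0$ with $N^{\rm bal}_{\mathcal C}(m,\varepsilon)=\Omega(m^{1-1/j})$.*

*Proof.* Both lower bounds follow from Lemma 3.1.

For the upper bound, let $\Omega=(\mathcal X\times\{\pm1\})^k$. Let $\mathcal K\subseteq\ell_1(\Omega)$ be the set of differences $A_k-B_k$ arising from finitely supported priors with $\mathbf E\,a(P)\ge\varepsilon$. This set is convex. Since $\mathcal C$ does not $\varepsilon$-hide from $k$ examples, it lies at some distance $\delta>0$ from the origin.

By the Hahn–Banach theorem, some $F:\Omega\to[-1,1]$ has inner product at least $\delta$ with every element of $\mathcal K$. Let $\bar F$ be the average of $F$ over the $k$ signs, and put $T=(F-\bar F)/2$. Then
$$\tau(P)=\tfrac12\big\langle F,\ P^{\otimes k}-\bar P^{\otimes k}\big\rangle,$$
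so $T$ is a kernel. If a balanced instance has $\mathsf{sMCE}\ge\varepsilon$, the uniform prior on its sources gives an element of $\mathcal K$. Hence $\mathbf E_v\tau(P_v)\ge\delta/2$, and Lemma 3.3 applies. ∎

Every finite order occurs on a countable domain. Finite classes have order $2$, by the kernel (4) below. Halfspaces on $\mathbb Q^d$ have order $d+2$. Indeed, rounding the points of Lemma 4.2 to a fine grid, chosen in terms of $d$, $R$ and $L$, preserves the sign of $f$ and cannot increase total variation.

To bound the order of a VC class, we use sample compression [LW86]. A scheme of size $r$ is a fixed reconstruction map with the following property. Every finite sample labeled by a member of $\mathcal C$ contains at most $r$ labeled points from which, given at most $r$ extra bits, the map produces a $\{\pm1\}$-valued function consistent with the whole sample. Moran and Yehudayoff [MY16] proved that every class of VC dimension $d$ has a scheme of size $2^{O(d)}$.

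**Theorem 5.2.** *A $\{\pm1\}$-valued class with a compression scheme of size $r$ has a positive kernel of order $r+2$. In particular, a class of VC dimension $d$ has order at most $2^{O(d)}$, and $N_{\mathcal C}(m,\varepsilon)=O_{d,\varepsilon}\big(m^{1-2^{-O(d)}}\big)$, with an exponent independent of $\varepsilon$.*

*Proof.* Let an index $i$ in a finite set $I$ specify the number of points used, their labels and the extra bits. Reconstruction then gives a function $f_{S,i}$ for each unlabeled tuple $S\in\mathcal X^r$. Given $S$ and two more examples $(x,z),(x',z')$, set
$$T=zz'\,\frac1{|I|}\sum_{i\in I}f_{S,i}(x)f_{S,i}(x').$$
Its mean is $\tau(P)=\mathbf E_{S,i}\big[(\mathbf E[zf_{S,i}(x)])^2\big]$, which is nonnegative and vanishes on null sources.

Suppose that $a(P)\ge\alpha$, and choose $c$ with $|\mathbf E[zc(x)]|\ge3\alpha/4$. Call $(S,i)$ *accurate* if $\Pr[f_{S,i}(x)\ne c(x)]\le\alpha/8$. Choose $n$, depending only on $r$ and $\alpha$, such that
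$$n^r|I|(1-\alpha/8)^{n-r}\le1/2.$$
Among $n$ random points labeled by $c$, some $r$-tuple of distinct positions and some index reconstruct a function consistent with all $n$ points. By the choice of $n$, with probability at least $1/2$ no inaccurate pair does so. A union bound shows that a random pair $(S,i)$ is accurate with probability at least $1/(2n^r|I|)$.

An accurate pair has $|\mathbf E[zf_{S,i}(x)]|\ge\alpha/2$. Thus $\tau(P)\ge\alpha^2/(8n^r|I|)$, and the kernel is positive. Corollary 3.4 completes the proof. ∎

## 6 Relating Audits of Different Guarantees

**Standard multicalibration has no hierarchy.** When one hypothesis is shared by all levels, the whole sample can be used to approximate it.

**Theorem 6.1.** *Fix a VC class and a sufficiently small $\varepsilon$. Auditing $\mathsf{MCE}$ takes $\Theta(m^{2/3})$ examples in general, and $\Theta(m^{1/2})$ on balanced instances. The auditors accept every instance with $\mathsf{MCE}=0$, with probability at least $2/3$.*

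*Proof.* Draw $O_{\mathcal C,\varepsilon}(1)$ examples, and let $\mathcal C'\subseteq\mathcal C$ contain one hypothesis for each pattern that $\mathcal C$ realizes on them. By uniform convergence, with probability at least $0.99$ every $c\in\mathcal C$ has some $c'\in\mathcal C'$ with $\mathbf E|c(x)-c'(x)|\le\varepsilon/2$. On this event, $\mathsf{MCE}\ge\varepsilon$ for $\mathcal C$ implies $\mathsf{sMCE}\ge\varepsilon/2$ for $\mathcal C'$.

The order-$2$ kernel
$$T=zz'\,\frac1{|\mathcal C'|}\sum_{c\in\mathcal C'}c(x)c(x')\tag{4}$$
satisfies $a(P)^2/|\mathcal C'|\le\tau(P)\le a(P)^2$, with violations measured against $\mathcal C'$. Applying Lemma 3.2 or 3.3 to fresh examples gives the upper bounds.

For the lower bounds, apply Lemma 3.1 with $k=2$ to the prior that follows Definition 2.2. The constant hypothesis attains the violation on every level, so $\mathsf{MCE}=\mathsf{sMCE}$ on those instances. ∎

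**Bounding the weights changes the exponent.** Let $\mathcal C$ consist of the constant $1$ and the linear functions of norm at most $1$ on a Euclidean unit ball. The kernel $zz'(1+\langle x,x'\rangle)/2$ has mean
$$\tfrac12\big((\mathbf Ez)^2+\|\mathbf E[zx]\|^2\big)\ge a(P)^2/2.$$
So this class has order $2$ in every dimension. By contrast, Theorem 4.1 shows that regression with unrestricted coefficients behaves as order $d+2$. The bound on the weights in the equivalence of [GKR23] thus decides the exponent of the audit.

**The order differs from the VC dimension.** Polynomial thresholds on the line have arbitrarily large VC dimension, yet their order stays at $3$. In two or more dimensions, every coefficient raises the order.

**Lemma 6.2.** *Let $q\ge1$, and let $\mathcal C$ be the class of signs of polynomials of degree at most $q$ on $\mathbb R^d$. Its order is $3$ if $d=1$, and $D+1$ if $d\ge2$, where $D=\binom{d+q}q$. In both cases it has a positive kernel of that order.*

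*Proof.* Suppose that $d=1$. Each hypothesis is constant on each of at most $2q+1$ intervals, some of which may be points. So the violation lies between the violation for $\mathcal H_1$ and $2q+1$ times that. Lemmas 4.2 and 4.3 apply.

Now let $d\ge2$. Mapping $x$ to its nonconstant monomials turns $\mathcal C$ into halfspaces in $\mathbb R^{D-1}$. Lemma 4.3 then gives a positive kernel of order $D+1$. To hide from $D$ examples, we adapt Lemma 4.2 to a curved surface.

Write $x=(u,w)\in\mathbb R^{d-1}\times\mathbb R$. Let $p(u)$ be the $q$th power of the first coordinate of $u$, and put $f_0=w-p(u)$. A polynomial that vanishes on the graph of $p$ is divisible by $f_0$. If it has degree at most $q$, it is therefore a scalar multiple of $f_0$. Let $\mathcal G$ be a linear complement of $f_0$ among polynomials of degree at most $q$. Its restriction to the graph is a $(D-1)$-dimensional space of polynomials in $u$. Hence, for almost every choice of $D-1$ points on the graph, $\mathcal G$ interpolates arbitrary values uniquely.

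For small $\eta$, draw $g$ uniformly from the cube of radius $\eta$ in a fixed basis of $\mathcal G$. Draw $\lambda$ with a uniform sign and with $\ln|\lambda|$ uniform in $[3\ln\eta,2\ln\eta]$. The source draws $u\in[0,1]^{d-1}$, $\xi\in[1,2]$ and $z\in\{\pm1\}$ uniformly. It takes $w$ to be the unique solution within distance $1$ of $p(u)$ to
$$(f_0+g)(u,w)=\lambda\xi z.$$
This source has violation $1$.

Condition on the triples $(u_i,\xi_i,z_i)$ of $D$ examples. The points $x_i$ are smooth functions of $(g,\lambda)$ near the origin. Almost surely, so are the element $h\in\mathcal G$ with $h(x_i)=\xi_iz_i$ for $i<D$, and the number $\Delta=\xi_Dz_D-h(x_D)$. The value $\Delta_0$ of $\Delta$ at the origin is almost surely nonzero. Put
$$(g',\lambda')=(g-\lambda h,\ \lambda\Delta).$$
Then $f_0+g'$ vanishes at $x_1,\dots,x_{D-1}$ and equals $\lambda'$ at $x_D$. So, for small $\eta$, the points are determined by $(g',\lambda')$ and the $u_i$ alone.

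The map $(g,\lambda)\mapsto(g',\lambda')$ has Jacobian determinant $\Delta_0$ at the origin, so it is a diffeomorphism nearby. On its support, $(g,\lambda)$ has density $C_\eta/|\lambda|$ for a normalizing constant $C_\eta$. As $\eta\to0$, the image therefore has density
$$(1+o(1))\frac{C_\eta}{|\lambda\Delta_0|}=(1+o(1))\frac{C_\eta}{|\lambda'|}.$$
The image lies in the original support with probability $1-o(1)$, because $g$ moves by $O(\eta^2)$ and $\ln|\lambda|$ moves by $O(1)$. So the laws of $(g',\lambda')$ and $(g,\lambda)$ are within total variation $o(1)$.

Averaging over the triples by dominated convergence, and resampling the signs as in Lemma 4.2, gives $\mathrm{TV}(A_D,B_D)\to0$. ∎

Together with Corollary 3.4, this establishes all the entries of the table in Section 2.2.
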